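\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\OR}{\mathrm{OR}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\ov}[1]{\overline{#1}}

\title{Two sharp thresholds for certifying coverage regret\\ from noisy relevance votes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coverage of a set of $B$ documentary fragments is the expected maximum of
their relevance scores. Suppose that each score is observed only through $m$
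binary votes. How large must $m$ be to certify coverage regret to accuracy
$\eps$? For large $B$ and small $\eps\ge1/B$ there are two sharp thresholds.
Below $2\log B/(\pi\eps)$ votes, no number of audited queries suffices. Above
$2\log B/\eps^2$ votes, maxima of vote averages give a certificate with the
usual polynomial number of queries. Between the thresholds certification is
possible, but every method needs at least $\exp(B^{c})$ queries. Well below the
upper threshold, the logarithm of the required number is
$B^{1/2+o(1)}/(m\eps^2)$. The lower threshold comes from a result in
approximation theory: we determine, asymptotically in $B$ and uniformly in $m$,
the error of best approximation of $\max(x_1,\ldots,x_B)$ on the unit cube by
polynomials of degree $m$ in each variable. For $m\gg\log B$ this error is
asymptotic to $\log B/(2\pi m)$.
\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} Primary 62G15, 41A10;
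secondary 62C20, 41A63, 68P20.

\section{Introduction}

A regret certificate bounds how much query coverage a selection of $B$ fragments
loses against the best selection of the same size. \citet{S26} constructs
distribution-free certificates from an independent audit. Relevance is assumed
there to be observed exactly, or with an error bounded uniformly and
deterministically. Graded relevance, however, is often the probability that an
assessor, human or automatic, accepts a fragment. What the audit records is then
a small number of binary votes.

Random errors of this kind do not average out over queries, because coverage
takes a maximum first. The maximum of $B$ averages of $m$ votes can have bias of
order $\sqrt{\log B/m}$, however many queries are audited. We ask how much of
this bias can be removed, and how many queries the removal costs.

For a single latent probability the answer is known. Its law is identified to
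Wasserstein accuracy of order $1/m$ \citep{TKV17}, and over a wide range of
parameters $n$ units give accuracy $1/\sqrt{m\log n}$ \citep{VKVK19}. The
multivariate extension of \citet{TKV17} uses an approximation theorem whose
dependence on the dimension is unspecified. The closest high-dimensional problem
is noisy population recovery. There the latent vector is binary, its law is
identifiable, and constant accuracy costs $\exp(\Theta(B^{1/3}))$ samples
\citep{PSW17,DOS17}. We know of no earlier work that determines the role of the
dimension for graded relevance, where identifiability itself fails.

Several of our tools are classical. The duality between moment matching and
polynomial approximation is used as in \citet{LNS99}, and the potential theory
is that of \citet{ST97}. The degree $\sqrt B$ of approximations to the Boolean OR
goes back to \citet{LN90} and \citet{NS94}. Composing such approximations with
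univariate amplifiers is a device of \citet{BNRW07}. The constant in our upper
threshold is the endpoint of the sparse detection boundary of \citet{I97} and
\citet{DJ04}. That boundary concerns one observed vector, and we show that its
endpoint persists for a stretched-exponential number of vectors.

We prove two theorems. Theorem~\ref{th:gap} gives the largest difference in
coverage between two populations whose votes have the same law. It is asymptotic
to an explicit function of $\log B/m$, and to $\log B/(\pi m)$ when
$m\gg\log B$. Theorem~\ref{th:thresholds} concerns the number of queries needed
to certify regret to accuracy $\eps$. This number becomes finite at
$m\sim2\log B/(\pi\eps)$ and polynomial at $m\sim2\log B/\eps^2$. Thus the bias
can in principle be reduced quadratically. With polynomially many queries, it
cannot be reduced even by a constant factor in the worst case.

\section{Statistical model, certification problem, and notation}

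\subsection{Coverage and relevance votes}

There are $K\ge2B$ fragments of unit cost, and the budget is $B\ge2$. A random
query has a relevance vector $r\in[0,1]^K$ with unknown law $P$. Put
$h_S=\max_{j\in S}r_j$ and $F(S)=\EE_Ph_S$. A selection $\wh S$ of size $B$ is
fixed before the audit, and its regret is
\[
 R=\max_{|T|=B}F(T)-F(\wh S).
\]
The audit draws $n$ independent queries. For each it records vote counts
$Y_j\sim\mathrm{Bin}(m,r_j)$, $j\le K$, independent given $r$. A
\emph{certificate} $\ov R$ is a possibly randomized function of the counts.

\begin{definition}[Audit complexity]
Fix $0<\alpha\le1/4$. Let $n^\star=n^\star(\eps,m)$ be the least $n$ for which
some certificate satisfies, for every $P$,
\[
 \PP\{R\le\ov R\}\ge1-\alpha,\qquad \PP\{\ov R\le R+\eps\}\ge1-\alpha .
\]
If there is no such $n$, put $n^\star=\infty$.
\end{definition}

The first requirement is the guarantee of \citet{S26}, conditional on the pilot
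and without screening. The second excludes uninformative certificates. Since
votes can be discarded, $n^\star$ is nonincreasing in $m$.

Throughout,
\[
 L=\log B,\qquad J=\binom KB,\qquad M(x)=\max_{j\le B}x_j,\qquad
 \osc f=\sup f-\inf f .
\]
The norm $\|\cdot\|_1$ is the total variation norm of a signed or complex
measure, and $\delta_x$ is a point mass.

\subsection{The identification gap}

For a law $\Lambda$ on $[0,1]^B$ or on $[0,1]$, let $W\Lambda$ be the law of the
vote counts, and extend $W$ linearly. A \emph{score} is a real function $g$ of
the counts, and $W^*g(x)=\EE[g(Y)\mid r=x]$. The functions $W^*g$ are exactly the
polynomials of degree at most $m$ in each variable. Call this space
$\mathcal P_m$. The \emph{identification gap} is
\[
 G_{m,B}=\sup\Big\{\int M\,d(\Lambda_1-\Lambda_0):
 \Lambda_0,\Lambda_1\text{ laws on }[0,1]^B,\ W\Lambda_0=W\Lambda_1\Big\}.
\]

We use a standard consequence of the Hahn--Banach theorem. Let $\phi$ be
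continuous on a compact set, and let $V$ be a finite-dimensional space of
continuous functions containing the constants. Then
\begin{equation}\label{eq:dual}
 \max\int\phi\,d(\nu_1-\nu_0)=\min_{f\in V}\osc(f-\phi)
 =2\min_{f\in V}\|f-\phi\|_\infty,
\end{equation}
where the maximum is over probability measures whose integrals agree on $V$. In
particular, $G_{m,B}=2\min_{f\in\mathcal P_m}\|f-M\|_\infty$.

\subsection{Two reductions}

\begin{lemma}[From scores to certificates]\label{lem:score}
Let $g$ be a nonconstant score on $B$ counts and $\beta=\osc(W^*g-M)$. If
$\eps>2\beta$, then
\[
 n^\star\le\big\lceil8(\osc g)^2\log(2J/\alpha)/(\eps-2\beta)^2\big\rceil .
\]
\end{lemma}
\begin{proof}
Let $\wh F(T)$ be the audit average of $g((Y_j)_{j\in T})$, and put
$e_n=\osc(g)\sqrt{\log(2J/\alpha)/(2n)}$. By Hoeffding's inequality, with
probability at least $1-\alpha$ all $J$ averages are within $e_n$ of their means.
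The function $T\mapsto\wh F(T)-F(T)$ then has oscillation at most $\beta+2e_n$.
Hence
\[
 \ov R=\max_{|T|=B}\wh F(T)-\wh F(\wh S)+\beta+2e_n
\]
satisfies $R\le\ov R\le R+2\beta+4e_n$. Solve $4e_n\le\eps-2\beta$ for $n$.
\end{proof}

\begin{definition}[Pairs of relevance laws]
Let $a<c$ and $\Delta=c-a$. Laws $\Lambda_0,\Lambda_1$ on $[0,1]^B$ form an
\emph{$(a,c)$-pair with slack $\zeta$ and distance $t$} if
\[
 \int|M-a|\,d\Lambda_0\le\zeta\Delta,\qquad
 \int|M-c|\,d\Lambda_1\le\zeta\Delta,\qquad
 \|W\Lambda_0-W\Lambda_1\|_1\le t .
\]
\end{definition}

\begin{lemma}[From pairs to lower bounds]\label{lem:blocks}
Suppose there are a $(\frac12-\Delta,\frac12)$-pair and a
$(\frac12,\frac12+\Delta)$-pair, both with slack $\zeta$ and distance $t$. If
$\eps<2\Delta(1-2\zeta)$, then $n^\star\ge1/(2t)$, with $1/0=\infty$.
\end{lemma}
\begin{proof}
Call the pairs $(\Lambda_0^-,\Lambda_1^-)$ and $(\Lambda_0^+,\Lambda_1^+)$. Take
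$T$ of size $B$ disjoint from $\wh S$, and give all other fragments relevance
zero. On the blocks $(\wh S,T)$ put
$P_0=\Lambda_1^-\otimes\Lambda_0^+$ and $P_1=\Lambda_0^-\otimes\Lambda_1^+$.
Under $P_0$ we have $R\le\EE(h_T-h_{\wh S})_+\le2\zeta\Delta$. Under $P_1$ we have
$R\ge2\Delta-2\zeta\Delta$. The event $\{\ov R\le2\zeta\Delta+\eps\}$ therefore
has probability at least $3/4$ under $P_0$ and at most $1/4$ under $P_1$. These
probabilities differ by at most $nt$.
\end{proof}

\section{A two-level inequality for polynomials}

A polynomial that detects one large coordinate among $B$ must be of size about
$1/B$ on small inputs, but needs only constant accuracy on large ones. The
following quantities measure the cost of this asymmetry. For $0<a<b<1$ let
\[
 \omega(x)=\sqrt{\frac{b-x}{x(1-x)(x-a)}}\quad(a<x<b),\qquad
 I(a,b)=\int_a^b\omega(x)\,dx,
\]
and for $\lambda>0$ define
\begin{equation}\label{eq:Gamma}
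 \Gamma(\lambda)=\sup\{b-a:\ 0<a<b<1,\ I(a,b)<\lambda\}.
\end{equation}
Since $\int_a^b\sqrt{(b-x)/(x-a)}\,dx=\pi(b-a)/2$,
\begin{equation}\label{eq:I}
 I(a,b)\ge\pi(b-a),\qquad I(a,b)\sim\pi(b-a)\quad\text{as }a,b\to\tfrac12 .
\end{equation}
Thus $\Gamma(\lambda)\sim\lambda/\pi$ as $\lambda\to0$. Also
$\Gamma(\lambda)\to1$ as $\lambda\to\infty$, because $I$ is finite. Comparing
integrands gives $I(a,a+\theta(b-a))\le\sqrt\theta\,I(a,b)$ for $0<\theta<1$. So
$I$ is strictly increasing in $b$, and
$\theta\Gamma(\lambda)\le\Gamma(\sqrt\theta\lambda)\le\Gamma(\lambda)$. In
particular, $\Gamma$ is continuous.

Put $\mathcal E=[0,a]\cup[b,1]$. Let $u$ be the continuous function that equals
$-I(a,b)$ on $[0,a]$, $-\int_x^b\omega$ at $x\in[a,b]$, and $0$ on $[b,1]$.

\begin{lemma}[Two-level Bernstein--Walsh inequality]\label{lem:potential}
Fix $0<a<b<1$.
\begin{itemize}
\item[(i)] If $\deg p\le N$ and $a<c<b$, then
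$|p(c)|e^{-Nu(c)}\le\max_{\mathcal E}|p|e^{-Nu}$.
\item[(ii)] There are real polynomials $H_k$ of degree $k$ such that
$\log|H_k|\le ku+o(k)$ uniformly on $[0,1]$, and $\log|H_k|=ku+o(k)$ uniformly on
compact subsets of $(a,b)$.
\end{itemize}
\end{lemma}
\begin{proof}
The formula $\omega(z)=(z(z-a))^{-1/2}((z-b)/(z-1))^{1/2}$ continues $\omega$
analytically to $\mathbb C\setminus\mathcal E$, with $\omega(z)\sim1/z$ at
infinity. On both intervals of $\mathcal E$ its boundary values from above are
$-i|\omega|$. Cauchy's formula gives $\omega(z)=\int(z-x)^{-1}\kappa(dx)$, where
$\kappa(dx)=|\omega(x)|dx/\pi$ is a probability measure on $\mathcal E$.

The density of $\kappa$ is in $L^{3/2}$, so $U(z)=\int\log|z-x|\,\kappa(dx)$ is
continuous on $\mathbb C$. Integrate
$\partial_xU(x+iy)=\operatorname{Re}\omega(x+iy)$ in $x$ and let $y\downarrow0$.
This shows that $U-U(b)=u$ on $[0,1]$. The function $\log|p|-NU$ is subharmonic
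off $\mathcal E$ and bounded above near infinity. The maximum principle gives (i).

For (ii), choose points $x_{k,1},\ldots,x_{k,k}\in\mathcal E$ whose empirical
measures converge weakly to $\kappa$, and let
$H_k(x)=e^{-kU(b)}\prod_i(x-x_{k,i})$. The second assertion follows from weak
convergence. For the first, bound $\log|x-y|$ above by the continuous kernel
$\log\max(|x-y|,s)$. For fixed $s>0$ the resulting potentials converge uniformly
on $[0,1]$. As $s\downarrow0$ their limits decrease to $U$, uniformly by Dini's
theorem.
\end{proof}

\section{Relevance laws with identical votes}

Given laws $\mu_0,\mu_1$ on $[0,1]$, write $\mu_z=(1-z)\mu_0+z\mu_1$. For $a<c$
and $\Delta=c-a$, let $D(x)=\ind\{x_j=c\text{ for some }j\}$. We construct laws
for which
\begin{equation}\label{eq:loc}
 \mu_0\{c\}=0,\qquad\mu_1\{c\}=\tau,\qquad
 \int|M-a-\Delta D|\,d\mu_s^{\otimes B}\le\zeta\Delta\quad(0\le s\le1).
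\end{equation}
In words, the maximum is close to $c$ if the atom is drawn, and close to $a$
otherwise.

\begin{lemma}[Hiding an atom]\label{lem:atom}
Let $0<a<c<b<1$, $I_-=\int_a^c\omega$ and $I_+=\int_c^b\omega$. Let $k,\ell\ge1$
be integers, $N=k+\ell$, and $0<\tau\le e^{-NI_-}$. There are laws $\mu_0,\mu_1$
with the same moments up to order $k$ that satisfy \eqref{eq:loc} with
\[
 \zeta=\frac1{\ell\Delta}+B\tau e^{-NI_+}\Big(1+\frac1{\ell\Delta}\Big).
\]
\end{lemma}
\begin{proof}
Apply the Hahn--Banach and Riesz theorems to Lemma~\ref{lem:potential}(i). They
give a signed measure $\sigma_0$ on $\mathcal E$ with $p(c)=\int p\,d\sigma_0$ for
$\deg p\le N$, and
\[
 e^{-NI_-}|\sigma_0|([0,a])+e^{NI_+}|\sigma_0|([b,1])\le1 .
\]
Let $\ell'$ be the odd element of $\{\ell,\ell+1\}$ and put
\[
 w(x)=\frac{\sin(\ell'\arcsin(x-c))}{\ell'(x-c)} .
\]
This is a polynomial of degree at most $\ell$. It satisfies $w(c)=1$ and
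$|w(x)|\le\min\{1,(\ell|x-c|)^{-1}\}$ on $[0,1]$. Hence $\sigma=w\sigma_0$
represents evaluation at $c$ on polynomials of degree at most $k$. In particular
$\sigma(\mathcal E)=1$. Also $\tau\|\sigma\|_1\le\tau e^{NI_-}\le1$. Write
$\sigma=\sigma_+-\sigma_-$ and $v=1-\tau\sigma_+(\mathcal E)\ge0$. Then
\[
 \mu_0=\tau\sigma_++v\delta_a,\qquad
 \mu_1=\tau(\delta_c+\sigma_-)+v\delta_a
\]
are probability measures with the required moments and atoms.

Let $X\sim\mu_s^{\otimes B}$. Its coordinates lie in $\mathcal E\cup\{c\}$, so
\[
 |M(X)-a-\Delta D(X)|\le(a-X_1)_++\sum_j(X_j-a)\ind\{X_j\ge b\}.
\]
Off $\{a,c\}$ we have $\mu_s\le\tau|w||\sigma_0|$. The first term therefore has
mean at most $\tau e^{NI_-}/\ell\le1/\ell$. Writing $X_j-a=(X_j-c)+\Delta$, each
summand has mean at most $\tau e^{-NI_+}(1/\ell+\Delta)$.
\end{proof}

\begin{proposition}[Pairs at distance zero]\label{prop:zero}
Fix $0<\theta<1$. Suppose $0<a<c<b<1$ and
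\[
 mI(a,b)\le(1-\theta)L,\qquad m(c-a)\ge\theta L,\qquad b-c\ge\theta(b-a).
\]
For large $B$ there is an $(a,c)$-pair with distance $0$. Its slack tends to zero
as $B\to\infty$, uniformly in $a,b,c,m$.
\end{proposition}
\begin{proof}
Use Lemma~\ref{lem:atom} with $k=m$, $\ell=\lfloor\theta m\rfloor$ and
$\tau=L/B$. This is allowed for large $B$, because
$NI_-\le(1-\theta^2)L\le L-\log L$. Since $m\ge\theta L$, we also have
$\ell\Delta\ge\theta^2L/2$ for large $B$. Moreover,
\[
 I_+\ge2\int_c^b\sqrt{\frac{b-x}{b-a}}\,dx\ge\theta^{3/2}(b-a),
\]
so $NI_+\ge\theta^{5/2}L$. Thus $\zeta\to0$. The laws
$\Lambda_i=\mu_i^{\otimes B}$ satisfy $W\Lambda_0=W\Lambda_1$,
$\Lambda_0\{D=1\}=0$ and $\Lambda_1\{D=0\}\le1/B$. Their slack is at most
$\zeta+1/B$.
\end{proof}

\section{Polynomial approximation of the maximum}

Write $\OR(z)=1-\prod_{j\le B}(1-z_j)$. Then
$M(x)=\int_0^1\OR((\ind\{x_j>a\})_j)\,da$, and we replace the indicators by
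polynomials. The first lemma serves degrees proportional to $L$. The rest of the
section treats larger degrees.

\begin{lemma}[Asymmetric steps]\label{lem:step}
Fix $0<a<b<b'<1$ and $\lambda<I(a,b)$. For large $m$ there are polynomials $p_m$
of degree at most $m$, increasing from $0$ to $1$ on $[0,1]$, with
$p_m(a)\le e^{-\lambda m}$ and $p_m(b')\to1$.
\end{lemma}
\begin{proof}
Choose $\theta\in(0,1)$ with $(1-\theta)I(a,b)-\theta\log2>\lambda$. Put
\[
 q(x)=H_{\lfloor(1-\theta)m/2\rfloor}(x)^2(2-x)^{\lfloor\theta m\rfloor-1},
 \qquad v(x)=(1-\theta)u(x)+\theta\log(2-x).
\]
By Lemma~\ref{lem:potential}(ii), $q\le e^{mv+o(m)}$ on $[0,1]$. Integrating over
small fixed intervals to the left of $b$ gives $\int_0^1q\ge e^{mv(b)-o(m)}$. The
maximum of $v-v(b)$ is less than $-\lambda$ on $[0,a]$ and is negative on
$[b',1]$. Take $p_m(x)=\int_0^xq\big/\int_0^1q$.
\end{proof}

\begin{lemma}[A skewed band-limited density]\label{lem:kernel}
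For each $\eta>0$ there is $C$ such that the following holds for all large $B$.
There is a random variable $\xi$ with a density, whose characteristic function
vanishes outside $[-1,1]$, and for which
\[
 \EE(-\xi)_+\le\eta L,\qquad
 B\,\EE\big(\xi-(\tfrac2\pi+\eta)L\big)_+\le1,\qquad
 B\,\PP\{|\xi|>y\}\le y^{-2}\quad(y\ge CL).
\]
\end{lemma}
\begin{proof}
Fix $0<\theta\le e^{-2}$. Apply Lemma~\ref{lem:potential}(ii) with $b=1/2$ and
$a=(1-\sin\theta)/2$. Put $k=\lceil(1+\theta)L/(\pi\sin\theta)\rceil$, so that
$2kI(a,b)\ge(1+\theta)L$ by \eqref{eq:I}. With $l=\lceil L\rceil$, define
\[
 \psi(y)=H_k\Big(\frac12-\frac12\sin\frac y{2k}\Big)^2
 \bigg(\frac{\sin(\sqrt\theta\,y/l)}{\sqrt\theta\,y/l}\bigg)^{2l}.
\]
The Fourier transform of $\psi$ vanishes outside $[-\kappa,\kappa]$, where
$\kappa=1+2\sqrt\theta$.

The first factor is at most $B^{o(1)}$ everywhere, and at most
$B^{-1-\theta+o(1)}$ for $2k\theta\le y\le\pi k$. The second factor is at most $1$
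everywhere, and at most $B^{-\gamma}$ for $|y|\ge\theta L$, for some
$\gamma=\gamma(\theta)>0$. For large $B$ we have $\pi k\ge l/\theta$. So for
$|y|\ge\pi k$ the second factor is at most
\[
 \theta^l(\pi k/|y|)^{2l}\le B^{-2}(\pi k/|y|)^4 .
\]

For a fixed small $s>0$ and $sL\le y\le2sL$, the argument of $H_k$ stays in a
compact subset of $(a,b)$. Hence $\psi(y)\ge B^{-\gamma_s-o(1)}$ there, where
$\gamma_s\to0$ as $s\to0$ by continuity of $u$ at $b$ and of $\sin x/x$ at $0$.
It follows that $\int\psi\ge B^{-o(1)}$.

Let $\xi_0$ have density $\psi/\int\psi$. Since $k=O(L)$, integrating the bounds
above gives
\[
 \EE(-\xi_0)_+\le\theta L+o(1),\qquad B\,\EE(\xi_0-2k\theta)_+=o(1),
\]
and $B\,\PP\{|\xi_0|>y\}\le B^{-1+o(1)}y^{-3}$ for $y\ge\pi k$. Take
$\xi=\kappa\xi_0$. As $B\to\infty$, the ratio $2k\theta\kappa/L$ tends to
$2\kappa(1+\theta)\theta/(\pi\sin\theta)$, and this tends to $2/\pi$ as
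$\theta\to0$. A small enough $\theta$ proves the lemma.
\end{proof}

We also need Lemma~4.4 of \citet{VKVK19}. It states that, for $l<m$, the
coefficients of the shifted Chebyshev polynomial $\mathsf T_l(2x-1)$ in the basis
$\binom miy^i(1-y)^{m-i}\big|_{y=x}$, $0\le i\le m$, are at most
$(m+1)e^{l^2/m}$ in absolute value. A polynomial $p$ with $|p|\le1$ on $[0,1]$
has Chebyshev coefficients bounded by $2$. So if $\deg p\le k<m$, then
\begin{equation}\label{eq:unbiased}
 p=W^*\wh p\qquad\text{with}\qquad\|\wh p\|_\infty\le2(m+1)^2e^{k^2/m}.
\end{equation}

\begin{proposition}[A nearly optimal polynomial and its score]\label{prop:approx}
For each $\eta>0$ there is $C_1$ such that, for large $B$ and all $k\ge C_1L$:
\begin{itemize}
\item[(i)] some $f\in\mathcal P_k$ satisfies $\osc(f-M)\le(1+\eta)L/(\pi k)$;
\item[(ii)] for every $m>k$ there is a score $g$ with
$\|W^*g-f\|_\infty\le6B^{-2}$ and
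\[
 \log\|g\|_\infty\le C_1\sqrt B\,L\,\big(\log(Bm)+k^2/m\big).
\]
\end{itemize}
\end{proposition}
\begin{proof}
Take $\xi$ and $C$ from Lemma~\ref{lem:kernel} with $\eta'=\eta/(2\pi)$ in place
of $\eta$. Let $\chi(\vartheta)=\sin^2(\vartheta/2)$ on $[0,\pi]$, extended by $0$
to the left and by $1$ to the right. This function is nondecreasing and
$\frac12$-Lipschitz. For $t\in[0,\pi]$ put $V_t=t-\xi/k$, and let
$\widetilde V_t\in(-\pi,\pi]$ be its residue modulo $2\pi$. For
$\vartheta\in[0,\pi]$ define
\[
 q_t(\chi(\vartheta))=\PP\{V_t<\vartheta\},\qquad
 p_t(\chi(\vartheta))=\PP\{0<\widetilde V_t<\vartheta\}
 -\PP\{-\vartheta<\widetilde V_t<0\}.
\]
The density of $\widetilde V_t$ is a trigonometric polynomial of degree at most
$k$. Hence $p_t(\chi(\vartheta))$ is a cosine polynomial, and $p_t$ is an
algebraic polynomial of degree at most $k$. With $e_t=\PP\{V_t\notin[0,\pi]\}$,
\[
 |p_t-q_t|\le2e_t,\qquad -e_t\le p_t\le1 .
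\]
Let $t_0=CL/k$, which is small if $C_1$ is large. For $t_0\le t\le\pi-t_0$,
\[
 Be_t\le(k\min\{t,\pi-t\})^{-2}\le\tfrac12 .
\]

Define
\[
 f(x)=\int_{t_0}^{\pi-t_0}\OR\big((p_t(x_j))_j\big)\,d\chi(t),\qquad
 f_0(x)=\int_0^\pi\OR\big((q_t(x_j))_j\big)\,d\chi(t).
\]
Then $f\in\mathcal P_k$. Write $x_j=\chi(\vartheta_j)$ and let $\xi_j$ be
independent copies of $\xi$. We have
$f_0(x)=\EE\chi(\max_j(\vartheta_j+\xi_j/k))$, and therefore
\[
 -\frac{\eta'L}{2k}\le f_0-M\le\frac{\EE(\max_j\xi_j)_+}{2k}
 \le\frac{(2/\pi+\eta')L+1}{2k}.
\]
On $[t_0,\pi-t_0]$ the two integrands differ by at most
$(1+2e_t)^B-1\le4Be_t$. Consequently
\[
 |f-f_0|\le\frac{t_0^2}2+\frac4{k^2t_0}
 \le\Big(\frac{C^2}{2C_1}+\frac4{CL^2}\Big)\frac Lk .
\]
This proves (i) for large $C_1$ and $B$.

For (ii), put $d=\lceil\sqrt BL\rceil$. Let $\Phi$ be the multilinear polynomial,
of degree at most $d$, that agrees on $\{0,1\}^B$ with
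\[
 1-\mathsf T_d\Big(\frac{B+1-2\sum_jz_j}{B-1}\Big)\Big/
 \mathsf T_d\Big(\frac{B+1}{B-1}\Big).
\]
The denominator is at least
$\frac12\big(\frac{\sqrt B+1}{\sqrt B-1}\big)^d\ge B^2/2$. So
$|\Phi-\OR|\le2B^{-2}$ on $\{0,1\}^B$. By multilinear interpolation,
\[
 |\Phi-\OR|\le2B^{-2}(1+2e_t)^B\le6B^{-2}\quad\text{on }[-e_t,1]^B .
\]
With $\wh p_t$ from \eqref{eq:unbiased}, set
\[
 g(y)=\int_{t_0}^{\pi-t_0}\Phi\big((\wh p_t(y_j))_j\big)\,d\chi(t).
\]
The counts are conditionally independent and $\Phi$ is multilinear, so $W^*$
replaces each $\wh p_t(y_j)$ by $p_t(x_j)$. Thus $\|W^*g-f\|_\infty\le6B^{-2}$.
The polynomial $\Phi$ has at most $(B+1)^d$ monomials. By M\"obius inversion their
coefficients are at most $2^{d+1}$ in absolute value. Hence
$\|g\|_\infty\le2\big(4(B+1)(m+1)^2e^{k^2/m}\big)^d$.
\end{proof}

\section{The exact identification gap}

\begin{theorem}[Identification of coverage]\label{th:gap}
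With $\Gamma$ as in \eqref{eq:Gamma},
\[
 \lim_{B\to\infty}\ \sup_{m\ge1}
 \Big|\frac{G_{m,B}}{\Gamma(\log B/m)}-1\Big|=0 .
\]
In particular, if $B\to\infty$ and $m/\log B\to\infty$, then
\[
 G_{m,B}\sim\frac{\log B}{\pi m},\qquad
 \min_{f\in\mathcal P_m}\|f-M\|_\infty\sim\frac{\log B}{2\pi m}.
\]
\end{theorem}
\begin{proof}
It suffices to treat sequences with $B\to\infty$ and $L/m\to\lambda\in[0,\infty]$.
Note that an $(a,c)$-pair with distance $0$ and slack $\zeta$ gives
$G_{m,B}\ge(1-2\zeta)(c-a)$.

Suppose $\lambda=0$. Proposition~\ref{prop:approx}(i) with $k=m$ and
\eqref{eq:dual} give $G_{m,B}\le(1+o(1))L/(\pi m)$. For the converse, fix a small
$\theta>0$ and take
\[
 a=\tfrac12,\qquad b-a=(1-2\theta)\frac L{\pi m},\qquad c-a=(1-\theta)(b-a).
\]
By \eqref{eq:I}, Proposition~\ref{prop:zero} applies for large $B$. Let
$\theta\to0$ and recall that $\Gamma(L/m)\sim L/(\pi m)$.

Suppose $0<\lambda<\infty$. For any fixed $a<c<b$ with $I(a,b)<\lambda$,
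Proposition~\ref{prop:zero} applies with some $\theta>0$. Hence
$\liminf G_{m,B}\ge\Gamma(\lambda)$. For the converse, fix
$\Delta>\Gamma(\lambda)$ and an integer $N$. For each grid point
$a=i/N\in(0,1-\Delta)$ choose $b\in(a+\Gamma(\lambda),a+\Delta)$. Then
$I(a,b)>\lambda$, by strict monotonicity in $b$. Apply Lemma~\ref{lem:step} with
an exponent strictly between $\lambda$ and $I(a,b)$. It gives an increasing
polynomial $p_a:[0,1]\to[0,1]$ of degree at most $m$ with $Bp_a(a)\to0$ and
$p_a(a+\Delta)\to1$. Put
\[
 f(x)=\frac1N\sum_a\OR\big((p_a(x_j))_j\big).
\]
Each term of the sum lies in $[0,1]$. It is $o(1)$ if $M(x)\le a$, and $1-o(1)$ if
$M(x)\ge a+\Delta$, uniformly in $x$. Thus
$M-\Delta-1/N-o(1)\le f\le M+o(1)$, which gives
$\limsup G_{m,B}\le\Gamma(\lambda)$. Continuity of $\Gamma$ finishes this case.

Suppose $\lambda=\infty$. The gap is at most $1$ and is nonincreasing in $m$. The
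previous case gives $\liminf G_{m,B}\ge\Gamma(\lambda')$ for every finite
$\lambda'$. So $G_{m,B}$ and $\Gamma(L/m)$ both tend to $1$.
\end{proof}

\section{From one query to exponentially many}

Laws that are hard to distinguish from one query are usually easy to distinguish
from many. To prevent this, we let the frequency of the hidden atom vary from
query to query. The maximum saturates once the atom is likely to occur, and a
polynomial of low degree in the frequency cannot follow this saturation.

\begin{lemma}[Amplification]\label{lem:amplify}
Let $\mu_0,\mu_1$ satisfy \eqref{eq:loc} with $B\tau\ge L^2$. Suppose that, for
some $\rho\ge2$,
\begin{equation}\label{eq:disc}
 \|W\mu_z\|_1\le1+2/B\qquad\text{for all complex }|z|\le\rho .
\end{equation}
Then there is an $(a,c)$-pair with slack $\zeta+3/L$ and distance $e^2\rho^{-d}$,
where $d=\lfloor\sqrt{B\tau}/L\rfloor$ and $B\ge3$.
\end{lemma}
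\begin{proof}
Let $\phi(s)=\mu_s^{\otimes B}\{D=1\}=1-(1-s\tau)^B$, and let $p$ be its best
uniform approximation of degree at most $d$ on $[0,1]$. The error is at most
$1/2$, so $|p-1/2|\le1$. Markov's inequality for polynomials gives $|p'|\le2d^2$.
At $s_0=L/(B\tau)\le1$ we have
\[
 \phi(s_0)-\phi(0)\ge1-1/B,\qquad p(s_0)-p(0)\le2/L .
\]
Thus $2\|p-\phi\|_\infty\ge1-3/L$. By \eqref{eq:dual} there are laws $\nu_0,\nu_1$
on $[0,1]$, with equal moments up to order $d$, such that
$\int\phi\,d\nu_0\le3/L$ and $\int(1-\phi)\,d\nu_1\le3/L$. By \eqref{eq:loc}, the
mixtures $\Lambda_i=\int\mu_s^{\otimes B}\,\nu_i(ds)$ have slack $\zeta+3/L$.

Expand $(W\mu_z)^{\otimes B}=\sum_lA_lz^l$, with signed measures $A_l$. For
$|z|\le\rho$ the left side has norm $\|W\mu_z\|_1^B\le e^2$. Cauchy's estimate
gives $\|A_l\|_1\le e^2\rho^{-l}$. The terms with $l\le d$ cancel in
$W\Lambda_1-W\Lambda_0$, and the remaining moments differ by at most $1$. Hence
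\[
 \|W\Lambda_1-W\Lambda_0\|_1\le e^2\sum_{l>d}\rho^{-l}\le e^2\rho^{-d}.\qedhere
\]
\end{proof}

\section{Two thresholds for certified regret}

Define
\[
 m_1=\frac{2\log B}{\pi\eps},\qquad m_2=\frac{2\log B}{\eps^2}.
\]

\begin{theorem}[Audit complexity]\label{th:thresholds}
For each $\eta\in(0,1/2)$ there are positive $c_0,C_0,B_0$, depending only on
$\eta$, such that the following hold whenever $B\ge B_0$, $K\ge2B$ and
$1/B\le\eps\le c_0$.
\begin{itemize}
\item[(a)] If $m\le(1-\eta)m_1$, then $n^\star=\infty$.
\item[(b)] If $(1+\eta)m_1\le m\le2m_2$, then
$n^\star\le\log(2J/\alpha)\exp\big\{C_0\sqrt B\,L^3/(m\eps^2)\big\}$.
\item[(c)] If $m\le c_0m_2$, then
$n^\star\ge\exp\big\{B^{1/2-\eta}/(m\eps^2)\big\}$.
\item[(d)] If $m\le(1-\eta)m_2$, then $n^\star\ge\exp(B^{c_0})$.
\item[(e)] If $m\ge(1+\eta)m_2$, then $n^\star\le C_0\log(2J/\alpha)/\eps^2$.
\end{itemize}
\end{theorem}
\begin{proof}
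We take $c_0$ small and $B_0$ large as needed. In (a), (c) and (d), $(a,c)$ stands
for either $(\frac12-\Delta,\frac12)$ or $(\frac12,\frac12+\Delta)$.

\emph{(a)} By monotonicity we may assume $m=\lfloor(1-\eta)m_1\rfloor$. Put
$\Delta=(1+\eta/4)\eps/2$ and $b=a+(1+\eta/4)\Delta$. Since
$(1-\eta)(1+\eta/4)^2\le1-\eta/2$, relation \eqref{eq:I} gives
$mI(a,b)\le(1-\eta/4)L$. So Proposition~\ref{prop:zero} applies with
$\theta=\eta/5$. For large $B$ the slack satisfies $\eps<2\Delta(1-2\zeta)$, and
Lemma~\ref{lem:blocks} applies with $t=0$.

\emph{(b)} Use Proposition~\ref{prop:approx} with $\eta/8$ in place of $\eta$ and
$k=\lceil(1+\eta/2)m_1\rceil$. Then $C_1L\le k<m$. The score satisfies
\[
 2\osc(W^*g-M)\le\frac{1+\eta/8}{1+\eta/2}\,\eps+24B^{-2}\le(1-\eta/4)\eps .
\]
We have $k\le L/\eps$, $\log(Bm)=O(L)$ and $L^2/(m\eps^2)\ge L/4$. Therefore
$\log\|g\|_\infty=O(\sqrt BL^3/(m\eps^2))$. Now apply Lemma~\ref{lem:score}. The
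factor $(\eta\eps)^{-2}=O(B^2)$ is absorbed by the exponential.

\emph{(c)} Put $A=(24/\eta)^2$, and take
\[
 \Delta=\eps,\qquad b=a+A\eps,\qquad k=\ell=\lceil L/(A\eps)\rceil,\qquad
 \tau=B^{-\eta}.
\]
For small $\eps$ we have $(x(1-x))^{-1/2}\le3$ on $[a,b]$. Hence
$I_-\le6\sqrt A\,\eps$, and $N=2k\le4L/(A\eps)$ gives $NI_-\le\eta L$. By
\eqref{eq:I}, $NI(a,b)\ge2\pi L$, so $NI_+\ge5L$. Lemma~\ref{lem:atom} now
provides $\mu_0,\mu_1$ with $k$ matching moments that satisfy \eqref{eq:loc} with
$\zeta=O(1/L)$.

Next we bound $\|W(\mu_1-\mu_0)\|_1$. Let $g$ be a score on one count with
$|g|\le1$. For complex $\vartheta$ with imaginary part $y$, we have
$|\sin^2(\vartheta/2)|+|\cos^2(\vartheta/2)|=\cosh y$. So the cosine polynomial
$W^*g(\sin^2(\vartheta/2))$, of degree at most $m$, is bounded by
$(\cosh y)^m\le e^{my^2/2}$. Shifting the contour to $|y|=l/m$ bounds its $l$th
coefficient by $2e^{-l^2/(2m)}$. The terms with $l\le k$ integrate to zero against
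$\mu_1-\mu_0$, so
\[
 \|W(\mu_1-\mu_0)\|_1\le4me^{-k^2/(2m)} .
\]

Take $\rho=e^{k^2/(4m)}$. For small $c_0$,
$k^2/m\ge L^2/(A^2m\eps^2)\ge16L$, so $\rho\ge B^4$. Since $m\le LB^2$, for
$|z|\le\rho$ we get $\|W\mu_z\|_1\le1+4m/\rho\le1+2/B$.
Lemmas~\ref{lem:amplify} and~\ref{lem:blocks} give
\[
 \log n^\star\ge\Big\lfloor\frac{B^{(1-\eta)/2}}L\Big\rfloor
 \frac{L^2}{4A^2m\eps^2}-\log(2e^2).
\]
This implies (c), because $1/(m\eps^2)\ge1/L$.

\emph{(d)} Put $\Delta=(1+\eta/4)\eps/2$, so that $2m\Delta^2\le(1-\eta/2)L$. Let
$\gamma=\eta^2/400$ and $\tau=B^{\gamma-1}/4$. The laws
\[
 \mu_0=\delta_a,\qquad\mu_1=(1-\tau)\delta_a+\tau\delta_c
\]
satisfy \eqref{eq:loc} with $\zeta=0$. Let $Z$ be the likelihood ratio of
$\mathrm{Bin}(m,c)$ to $\mathrm{Bin}(m,a)$, and use subscripts $c$ and $a$ for
these two laws. Under $\PP_c$, $\log Z$ is a sum of $m$ independent terms. Each
has range at most $5\Delta$, and mean $(2+o(1))\Delta^2$ as $\Delta\to0$. Thus
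$\EE_c\log Z\le(1-3\eta/8)L$. With $U=B^{1-\eta/4}$, Hoeffding's inequality gives
\[
 \EE_a[Z\ind\{Z>U\}]=\PP_c\{Z>U\}
 \le\exp\Big\{-\frac{2(\eta L/8)^2}{25m\Delta^2}\Big\}\le B^{-\gamma}.
\]
Let $Z'=Z\ind\{Z\le U\}$, whose variance under $\PP_a$ is at most $U$. For
$|z|\le2$,
\begin{align*}
 \|W\mu_z\|_1=\EE_a|1+z\tau(Z-1)|
 &\le\EE_a|1+z\tau(Z'-\EE_aZ')|+4\tau B^{-\gamma}\\
 &\le(1+4\tau^2U)^{1/2}+1/B\le1+2/B .
\end{align*}
So \eqref{eq:disc} holds with $\rho=2$. Lemmas~\ref{lem:amplify}
and~\ref{lem:blocks} give $n^\star\ge2^d/(2e^2)$ with
$d=\lfloor B^{\gamma/2}/(2L)\rfloor$. This proves (d) for $c_0\le\gamma/3$.

\emph{(e)} Take $g(y)=\max_jy_j/m$. Jensen's inequality and the sub-Gaussian
maximal inequality give $0\le W^*g-M\le\sqrt{L/(2m)}$. Hence
$2\beta\le\eps/\sqrt{1+\eta}$, and Lemma~\ref{lem:score} applies with $\osc g=1$.
\end{proof}

\begin{corollary}[Cost of bias correction]
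Fix $\eta>0$ and let $B\to\infty$, with $\eps\ge1/B$ and
$\log\log(K/\alpha)=B^{o(1)}$. If $m\ge(1+\eta)m_1$ and $m/m_2\to0$, then
\[
 \log n^\star=\frac{B^{1/2+o(1)}}{m\eps^2}.
\]
\end{corollary}
\begin{proof}
Since $m_1/m_2=\eps/\pi$, we have $\eps\to0$. Part (b) gives the upper bound,
because $\log\log(2J/\alpha)=B^{o(1)}$ and eventually $1/(m\eps^2)\ge1/L$. Part
(c), applied with arbitrarily small $\eta$, gives the lower bound.
\end{proof}

\begin{remark}[Stratified and adaptive audits]
The lower bounds also hold for stratified audits, since the context may be
independent of $r$. They hold as well for adaptive voting with at most $m$ votes
per fragment--query pair. In both cases a randomized certificate can simulate the
design from the full counts. The \emph{average} number of votes used by an
adaptive design is a different quantity, which we do not study.
\end{remark}

\begin{remark}[Scope]
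The results concern the worst case over $P$, and no model links relevance to the
text of a query. As in \citet{S26}, the cost of maximizing over selections is
ignored. For $c_0m_2<m\le(1-\eta)m_2$, parts (b) and (d) show that $n^\star$ is
stretched exponential in $B$, up to the factor $\log(2J/\alpha)$, but they do not
determine the exponent.
\end{remark}

\paragraph{Numerical illustration.}
For $B=1000$ and $\eps=0.01$ the formulas give $m_1\approx440$ and
$m_2\approx138\,000$. These values only indicate how far apart the thresholds are.
The theorems are asymptotic in $B$, and we have not made $B_0$ explicit.

\end{document}
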